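# Exact minimax prediction for arbitrary projections of non-compact correlated ARH(1) processes

Claude

*Autonomous unpublished manuscript*

**Summary**

A stationary Gaussian ARH(1) process is observed through $m$ fixed coordinates, which need not correspond to eigenvectors. Its autocorrelation operator is self-adjoint and commutes with its autocovariance operator. The eigenvalues may accumulate at $\pm1$, so the observed series can have long memory. The minimax relative excess risk of one-step prediction from $T$ observations is shown to be asymptotic to
$$\frac{m(m+1)}{2\pi^2}\,\frac{\log^2T}{T},$$
and to half of this quantity when the operator is non-negative. No spectral gap, mixing rate or bound on the signal-to-noise ratio is assumed. More generally, a triangular law gives the exact contribution of each range of time scales. The constant is attained by an explicit forward–backward least squares predictor. Beta priors are asymptotically least favourable, and their Bayes predictors are asymptotically equivalent to the classical one.

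## 1 Introduction

The prediction theory of autoregressive Hilbertian processes of order one, or ARH(1) processes, is mostly developed for compact autocorrelation operators (see [Bosq, 2000; Bosq and Blanke, 2007]). For instance, the recent minimax rates of Mas and Roche [2026] concern Hilbert–Schmidt operators of norm less than one. Motivated by anomalous diffusion, Ruiz-Medina and Álvarez-Liébana [2017] consider instead a diagonal operator whose eigenvalues accumulate at one. They study the asymptotic efficiency and equivalence of classical and Bayesian componentwise predictors. Their method projects the data on the eigenvectors, which are taken as known. Each projection is then an AR(1) process, and the relative cost of estimating its coefficient is $1/T$.

In practice, a curve is recorded through sensors, or through coefficients in a basis chosen by the user. Such a projection is a sum of infinitely many AR(1) processes. It is not Markov, and the accumulation at one can produce long memory (see [Robinson, 1978; Granger, 1980]). The AR(1) plug-in predictors are then inconsistent. This paper determines what replaces $1/T$.

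For $m$ coordinates and a non-negative operator, the answer is $m(m+1)\log^2T/(4\pi^2T)$ (see Theorem 4.1 below). The upper bound is uniform over all Gaussian sequences with a completely monotone autocovariance. The lower bound already holds under the accumulation condition of Ruiz-Medina and Álvarez-Liébana. The theorem also locates the cost: correlation times between $T^s$ and $T^{s+ds}$ are worth
$$\frac{m(m+1)}2\cdot\frac{(1-s)_+\log^2T}{\pi^2}\,ds$$
unknown parameters. Theorem 4.2 gives the equivalence of the classical and Bayesian predictors, and the exact cumulative risk.

The closest earlier work is on spectral filtering, introduced by Hazan, Singh and Zhang [2017]. Rashidinejad, Jiao and Russell [2020] regress on about $\log^2T$ fixed filters. They obtain polylogarithmic cumulative regret against the Kalman filter, with constants depending on norms and condition numbers of the system. Cumulative bounds can be turned into one-step bounds by averaging over windows (see [Han, Jiang and Wu, 2024]). By Theorem 4.2, however, dividing a cumulative bound by $T$ cannot give less than order $\log^3T/T$ here. Exact same-realization risks of long autoregressions are derived by Ing and Wei [2003] under short memory. Berg and Song [2023] use the moment form of the autocovariances of a reversible chain to estimate them. To our knowledge, the one-step minimax risk for the present class has not been determined before.

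Several tools are borrowed:

- Rational orthonormal bases are standard in system identification [Heuberger, Van den Hof and Wahlberg, 2005]. The placement of the poles follows Newman [1964] and Ganelius [1976], and their number agrees with the Hankel eigenvalue asymptotics of Widom [1966].
- Moment representations of autoregressive coefficients are known for scalar reflection positive processes (see [Inoue, 2000]).
- Lag-two differencing is used for systems with real spectrum by Pai and Zheng [2026].
- Forward–backward least squares appears in Ulrych and Clayton [1976]. Greenwood and Wefelmeyer [1999] show that symmetrization is efficient for reversible Markov chains.
- The lower bound adapts the van Trees argument (see [Gill and Levit, 1995]).

The main work is to make the bias and variance estimates sharp and uniform over the whole class. This is done in the Supplementary Material (Sections 7–8).

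## 2 Preliminaries

Throughout, $m$ is fixed and $L=\log T$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and Hermitian matrices are compared in the Loewner order. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$. A quantity is *negligible* if it is $o(T^{-a})$ for every $a$, uniformly over the laws considered. On the unit circle we write $z=e^{i\lambda}$, and $\int F$ and $\|F\|_2$ refer to normalized Lebesgue measure.

**Definition 2.1.** Let $H$ be a real separable Hilbert space of infinite dimension. A zero-mean Gaussian ARH(1) process is a stationary Gaussian sequence in $H$ with
$$X_t=\rho(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z,$$
where $\rho$ is a bounded operator and $\varepsilon_t$ is independent of the past. Its autocovariance operator is $C=\mathrm E\{X_0\otimes X_0\}$.

**Assumption A1.** There is an unknown orthonormal basis $\{\phi_k\}$ with $C\phi_k=C_k\phi_k$ and $\rho\phi_k=\rho_k\phi_k$, where $C_k>0$ and $|\rho_k|<1$.

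**Assumption A2.** For fixed orthonormal vectors $v_1,\dots,v_m$, the data are
$$Y_t=(\langle X_t,v_1\rangle_H,\dots,\langle X_t,v_m\rangle_H)^\top,\qquad t=1,\dots,T,$$
possibly with independent Gaussian white noise added.

**Remark 2.1.** The key condition of Ruiz-Medina and Álvarez-Liébana [2017], their Assumption A2B, is
$$1-\rho_k^2=O(k^{-1-\gamma})\quad\text{for some }\gamma>0.\tag{A2B}$$
It forces $\rho$ to have norm one, so strict contraction is not assumed here. None of the theorems of that paper is used below.

Under Assumptions A1–A2, with $0^0=1$,
$$\Gamma(h):=\mathrm E\{Y_{t+h}Y_t^\top\}=\int_{(-1,1)}r^{|h|}\,\mu(dr).\tag{1}$$
Here $\mu=\sum_kb_kb_k^\top\delta_{\rho_k}$ and $b_k=\sqrt{C_k}\,(\langle\phi_k,v_j\rangle_H)_{j\le m}$. Noise adds an atom at zero.

We parametrize $(-1,1)$ by $r(u)=\tanh(u/2)$. Then $1-|r(u)|\asymp e^{-|u|}$, so $e^{|u|}$ is a correlation time. Moreover,
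$$\left|\frac{r(u)-r(w)}{1-r(u)r(w)}\right|=\tanh\frac{|u-w|}2,\qquad \frac{2r(u)}{1+r(u)^2}=\tanh u.\tag{2}$$

**Definition 2.2.** Let $\mathcal J\subset\mathbb R$ be a closed interval of positive length containing $0$. The class $\mathcal P_T(\mathcal J)$ consists of the zero-mean stationary Gaussian laws satisfying (1) with $\Gamma(0)>0$. Here $\mu$ is any finite measure concentrated on $r(L\mathcal J)$, with values in the real non-negative definite $m\times m$ matrices. Let $Y^\circ_{T+1}$ and $V_T$ be the conditional mean and covariance of $Y_{T+1}$ given $Y_1,\dots,Y_T$. The risk of a predictor $\check Y=\check Y(Y_1,\dots,Y_T)$ is
$$R_T(\check Y)=\mathrm E\|V_T^{-1/2}(\check Y-Y^\circ_{T+1})\|^2=\mathrm E\|V_T^{-1/2}(\check Y-Y_{T+1})\|^2-m.$$

The choice $\mathcal J=\mathbb R$ puts no restriction on $\rho$, and $\mathcal J=[0,\infty)$ corresponds to $\rho\ge0$. These two classes do not depend on $T$.

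We now define the classical predictor. For $\ell\ge2$, let $\mathcal U_\ell$ be the grid with triangular density $(\ell-|u|)_+/\pi^2$, that is,
$$\mathcal U_\ell=\Big\{u\in(-\ell,\ell):\ \pi^{-2}\int_0^u(\ell-|w|)\,dw\in\mathbb Z\Big\}.$$
Put $p=T/L^{3/2}$, $u_*=\log p$, $q=\lfloor T/L^{1/4}\rfloor$, $n=T-4q$, and
$$\mathcal W=\{\pm u_*\}\cup\{u\in\mathcal U_{L+2\log L}:\ |u|\le u_*,\ \operatorname{dist}(u,L\mathcal J)\le2\log L\}.$$
Thus
$$|\mathcal W|\sim\frac{L^2}{\pi^2}\int_{\mathcal J}(1-|s|)_+\,ds.\tag{3}$$
With $D_t=Y_t-Y_{t-2}$, define forward and backward regressors of dimension $d=m|\mathcal W|$ by
$$\xi_t=\Big(\sum_{h=1}^qr(u)^{h-1}D_{t-h}\Big)_{u\in\mathcal W},\qquad \bar\xi_t=\Big(\sum_{h=1}^qr(u)^{h-1}D_{t+h}\Big)_{u\in\mathcal W}.$$

For $i=1,\dots,q$, consider the window $\mathcal I_i=\{q+i+2,\dots,q+i+n+1\}$ and the two least squares forecasts
$$\Big(\sum_{\mathcal I_i}D_t\xi_t^\top\Big)\Big(\sum_{\mathcal I_i}\xi_t\xi_t^\top\Big)^{-1}\xi_{T+1},\qquad
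\Big(\sum_{\mathcal I_i}D_t\bar\xi_t^\top\Big)\Big(\sum_{\mathcal I_i}\bar\xi_t\bar\xi_t^\top\Big)^{-1}\xi_{T+1}.$$
A forecast is replaced by zero if the matrix $\mathsf G$ that it inverts is singular, or if $\xi_{T+1}^\top\mathsf G^{-1}\xi_{T+1}>1$. Let $\widehat D^{(i)}$ be the mean of the two resulting vectors, and set
$$\widehat Y_{T+1}=Y_{T-1}+\frac1q\sum_{i=1}^q\widehat D^{(i)}.\tag{4}$$
For $2\le T<T_0$, where $T_0$ is a sufficiently large constant, take $\widehat Y_{T+1}=Y_{T-1}$.

The main results rest on three lemmas. The first two are proved in Section 7 and the third in Section 8. Write $P_r(\lambda)=(1-r^2)/|1-rz|^2$.

**Lemma 2.1.** *For $r_1,\dots,r_N\in(-1,1)$, let*
$$B(z)=\prod_i\frac{z-r_i}{1-r_iz},\qquad \mathcal K=\Big\{\frac{P(z)}{\prod_i(1-r_iz)}:\ P\text{ a polynomial},\ \deg P<N\Big\}.$$

*(i) Every $s\in\mathcal K$ satisfies $|s(e^{i\lambda})|^2\le\|s\|_2^2\sum_iP_{r_i}(\lambda)$.*

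*(ii) For each $r\in(-1,1)$, there is $s_r\in\mathcal K$ with real coefficients such that $\chi_r=1-(1-rz)s_r$ satisfies*
$$\|\chi_r\|_2^2=\frac{(1-r^2)B(r)^2}{1-r^2B(r)^2}.$$

*(iii) If the $r_i$ are distinct, each $s\in\mathcal K$ equals $\sum_ic_i/(1-r_iz)$, with $|c_i|\le\|s\|_2\sqrt{1-r_i^2}/|B_i(r_i)|$. Here $B_i$ is $B$ without its $i$-th factor.*

**Lemma 2.2.** *(i) For $u\in\mathcal U_\ell$,*
$$\prod_{w\in\mathcal U_\ell\setminus\{u\}}\tanh^2\frac{|u-w|}2\gtrsim e^{|u|-\ell}.$$
*(ii) For $|u|\le\ell$ and $h\ge1$,*
$$\prod_{w\in\mathcal U_\ell,\ |w-u|\le h}\tanh^2\frac{|u-w|}2\lesssim\ell^2\exp\big\{|u|-\ell+O\big((\ell-|u|)he^{-h}\big)\big\}.$$

Let $e_t$ be the innovation of $Y_t$ given its infinite past, and let $V$ be its covariance. All the matrices $\Gamma(h)$ are symmetric, so $(D_{-t})$ has the same law as $(D_t)$. If a process is obtained from $D$ by a filter with transfer function $F(z)$, a bar denotes the process obtained with $F(1/z)$. This applies in particular to $e$.

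**Lemma 2.3.** *Consider the laws in $\mathcal P_T(\mathcal J)$ with $\mu$ finitely supported and $V=I$. Then $\mathrm E\|D_t\|^2\lesssim1$. For large $T$, the covariance $\Lambda$ of $\xi_t$ is invertible, and $x_t=\Lambda^{-1/2}\xi_t$ has the following properties, uniformly over these laws.*

*(a) There is a matrix $\Theta$ with $D_t=\Theta x_t+e_t+w_t$ and $\mathrm E\|w_t\|^2\lesssim L^{7/4}/T$.*

*(b) Let $G$ be the average of $x_tx_t^\top$ over a given set of at least $q$ consecutive times. Then $\mathrm P(\|G-I\|_{\rm op}>L^{-1/16})$ is negligible.*

*(c) The matrices $Z=n^{-1}\sum_{\mathcal I_1}e_tx_t^\top$ and $\bar Z=n^{-1}\sum_{\mathcal I_1}\bar e_t\bar x_t^\top$ satisfy*
$$n\,\mathrm E\|Z\|^2=n\,\mathrm E\|\bar Z\|^2=md,\qquad n\,\mathrm E\operatorname{tr}(Z\bar Z^\top)\le d+o(L^2).$$

## 3 Bayesian prediction under Beta priors

Let $\Xi_{\ell,u}$ be independent symmetric $m\times m$ matrices with the matrix Beta density proportional to $\det(\Xi)^2\det(I-\Xi)^2$ on $\{0<\Xi<I\}$. For $m=1$, this is the $\mathcal B(3,3)$ law. Extended by zero, the density is continuously differentiable. Its square root is Lipschitz, so its Fisher information is finite.

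For an integer $\ell\ge2$ and $\mathcal V\subset\mathcal U_\ell$, define the random autocovariance
$$\Gamma_{\ell,\mathcal V}(h)=\ell^{-4}\sum_{u\in\mathcal V}e^{-|u|}\,r(u)^{|h|}\,\Xi_{\ell,u}.$$
Since $\sum_{h\in\mathbb Z}|r(u)|^{|h|}=e^{|u|}$ and $|\mathcal U_\ell|\le\ell^2$,
$$\sum_{h\in\mathbb Z}\|\Gamma_{\ell,\mathcal V}(h)\|_{\rm op}\le\ell^{-2}.\tag{5}$$

Put $\ell_T=\lfloor L-13\log L\rfloor$. Two kinds of priors are used. The first is the law of
$$\Gamma(h)=\delta_{h,0}I+\Gamma_{\ell_T,\mathcal V}(h),\qquad\mathcal V=\mathcal U_{\ell_T}\cap L\mathcal J.\tag{6}$$
The second does not depend on $T$. For $\mathcal J=\mathbb R$ or $[0,\infty)$, and $j\ge4$, let $\Pi_j$ be the law of
$$\Gamma(h)=\delta_{h,0}I+\sum_{\ell\ge j}\Gamma_{\ell,\mathcal V_\ell}(h),\qquad\mathcal V_\ell=\{u\in\mathcal U_\ell\cap\mathcal J:\ |u|\ge\sqrt\ell\}.\tag{7}$$
The Bayes predictor is $\widetilde Y_{T+1}=\mathrm E\{Y_{T+1}\mid Y_1,\dots,Y_T\}$, computed under the joint law of $\Gamma$ and $Y$.

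**Remark 3.1.** All these autocovariances arise from Assumptions A1–A2 without noise. Split each matrix weight, other than that of the term $\delta_{h,0}I$, into $m$ rank-one terms. List the resulting atoms by increasing $\ell$ as $b_kb_k^\top\delta_{\rho_k}$, $k>m$, padding a finite list with zeros. In (7), an atom of level $\ell$ has index $k\lesssim\ell^3$. Hence $\|b_k\|^2$ and $1-\rho_k^2$ are $O(e^{-ck^{1/6}})$, and (A2B) holds for every $\gamma$.

For $k>m$, take $C_k=ak^{-2}$, with $a$ so large that $R=\sum_{k>m}b_kb_k^\top/C_k\le I/2$. For $k\le m$, take $\rho_k=0$, and let $b_k$ and $1/C_k$ be orthonormal eigenvectors and the eigenvalues of $I-R$. Then $\sum_kb_kb_k^\top/C_k=I$. So the $m$ coordinate sequences of $(b_k/\sqrt{C_k})_k$ are orthonormal. A unitary map onto $H$ sending them to $v_1,\dots,v_m$ sends the canonical basis to the required $\{\phi_k\}$.

**Lemma 3.1.** *Let $\mathcal V\subset\mathcal U_{\ell_T}$ have $N\ge2$ points. Let $\Gamma=\Gamma_0+\Gamma_{\ell_T,\mathcal V}$, with $\Gamma_0$ non-random and of the form (1). Suppose that $\sum_h\|\Gamma(h)-\delta_{h,0}I\|_{\rm op}\le\eta\le1/2$ for all values of the weights. Under the joint law, every predictor satisfies*
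$$\mathrm E\|\check Y-Y^\circ_{T+1}\|^2\ge\big(1-O(\eta)-o(1)\big)\frac{m(m+1)(N-1)}{2T},$$
*uniformly in $\Gamma_0$ and $\mathcal V$.*

**Proof.** Write $\ell=\ell_T$ and $\theta=(\Xi_{\ell,u})_{u\in\mathcal V}$. Let $\mathcal K$ be the space of Lemma 2.1 for the points $r(u)$, $u\in\mathcal V$. Choose a real orthonormal basis of $\{s\in\mathcal K:s(0)=0\}$ and an orthonormal basis of the symmetric matrices. There are $N_0=m(m+1)(N-1)/2$ pairs $\alpha=(s,E)$ of basis elements.

For each pair, write
$$s(z)=\sum_{h\ge1}s_hz^h=\sum_u\frac{c_u}{1-r(u)z}.$$
Let $\partial_\alpha$ be differentiation in $\theta$ along $(\ell^4e^{|u|}c_uE)_u$, so that $\partial_\alpha\Gamma(h)=s_{|h|}E$. By (2) and Lemmas 2.1(iii) and 2.2(i), $e^{|u|}|c_u|\lesssim e^{\ell/2}$. Since $e^\ell\le T/L^{13}$, each direction has squared length $O(T/L^3)$. Using also $1-|r(u)|\ge e^{-|u|}$,
$$\Big(\sum_h|s_h|\Big)^2\lesssim T/L^9,\qquad\sum_{h>T}s_h^2=o(1).\tag{8}$$

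Let $\mathbf Y=(Y_T^\top,\dots,Y_1^\top)^\top$ have covariance $\Sigma$, and put $\boldsymbol\gamma=(\Gamma(1),\dots,\Gamma(T))$. Then $\|\Sigma-I\|_{\rm op}\le\eta$ and $Y^\circ_{T+1}=\boldsymbol\gamma\Sigma^{-1}\mathbf Y$. The vector $y_\alpha=(\partial_\alpha\boldsymbol\gamma)\mathbf Y$ is a function of the data alone.

Let $S_\alpha$ and $S'_\alpha$ be the $\partial_\alpha$-derivatives of the log-likelihood and of the log-prior. We may assume that the risk is finite. Integration by parts in $\theta$ gives
$$\mathrm E\Big\{(\check Y-Y^\circ_{T+1})^\top\sum_\alpha y_\alpha(S_\alpha+S'_\alpha)\Big\}=\sum_\alpha\mathrm E\{y_\alpha^\top\partial_\alpha Y^\circ_{T+1}\}.\tag{9}$$
Given $\theta$, a term on the right equals
$$\|\partial_\alpha\boldsymbol\gamma\|^2-\operatorname{tr}\{\boldsymbol\gamma\Sigma^{-1}(\partial_\alpha\Sigma)(\partial_\alpha\boldsymbol\gamma)^\top\}.$$
By the Neumann series, the operator norms of the blocks of $\boldsymbol\gamma\Sigma^{-1}$ sum to at most $2\eta$. Each block row of $\partial_\alpha\Sigma$ has norm at most $\sqrt2$. By (8), the right side of (9) is therefore at least $(1-O(\eta)-o(1))N_0$.

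Given $\theta$, write $\mathbf Y=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Then $S_\alpha=\zeta^\top Q_\alpha\zeta-\operatorname{tr}Q_\alpha$, where $Q_\alpha=\frac12\Sigma^{-1/2}(\partial_\alpha\Sigma)\Sigma^{-1/2}$. Since $s_0=0$, we have $\|\partial_\alpha\Sigma\|^2\le2T$. Thus
$$\mathrm E_\theta S_\alpha^2=2\|Q_\alpha\|^2\le\frac T{(1-\eta)^2},\qquad\|Q_\alpha\|_{\rm op}^2\lesssim\frac T{L^9},\qquad\big(\mathrm E_\theta\,y_\alpha^\top y_\beta\big)_{\alpha,\beta}\le(1+\eta)I.$$
For fixed vectors $a,b$, Wick's formula gives
$$\mathrm E_\theta\{(a^\top\zeta)(b^\top\zeta)S_\alpha S_\beta\}=a^\top b\;\mathrm E_\theta\{S_\alpha S_\beta\}+4a^\top(Q_\alpha Q_\beta+Q_\beta Q_\alpha)b.$$
Consequently,
$$\mathrm E\Big\|\sum_\alpha y_\alpha S_\alpha\Big\|^2\le(1+O(\eta))N_0T+O(N_0^2T/L^9).$$
The finite Fisher information of the prior gives
$$\mathrm E\Big\|\sum_\alpha y_\alpha S'_\alpha\Big\|^2\le2\sum_\alpha\mathrm E(S'_\alpha)^2\lesssim N_0T/L^3.$$
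Since $N_0\lesssim L^2$, the Cauchy–Schwarz inequality in (9) proves the lemma. ∎

## 4 Asymptotic efficiency and equivalence

Define
$$c(\mathcal J)=\frac{m(m+1)}{2\pi^2}\int_{\mathcal J}(1-|s|)_+\,ds.$$

**Theorem 4.1.** *With the infimum taken over all predictors, and $\widehat Y_{T+1}$ given by (4),*
$$\lim_{T\to\infty}\frac T{\log^2T}\,\inf_{\check Y}\sup_{\mathcal P_T(\mathcal J)}R_T(\check Y)=\lim_{T\to\infty}\frac T{\log^2T}\sup_{\mathcal P_T(\mathcal J)}R_T(\widehat Y_{T+1})=c(\mathcal J).$$
*The same holds if the suprema are restricted to noiseless observations under Assumptions A1–A2. For $\mathcal J=\mathbb R$ or $[0,\infty)$, they may be further restricted to processes satisfying (A2B).*

**Proof.** *Lower bound.* Under the hypotheses of Lemma 3.1,
$$(1-\eta)I\le V_T\le(1+\eta)I,\tag{10}$$
because $V_T$ is a Schur complement of a matrix with these bounds. Apply that lemma to the prior (6). By (5), we may take $\eta=\ell_T^{-2}$, and $|\mathcal V|$ has the asymptotic value in (3). The Bayes risk is thus at least $(c(\mathcal J)-o(1))L^2/T$.

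For the prior $\Pi_j$ with $j\le\ell_T$, condition on all levels other than $\ell_T$, and apply the lemma with $\eta=2/j$. The restriction $|u|\ge\sqrt{\ell_T}$ removes $O(L^{3/2})$ points. Hence
$$\inf_{\check Y}\int R_T(\check Y)\,d\Pi_j\ge\big(1-O(1/j)-o(1)\big)\,c(\mathcal J)\frac{L^2}T.\tag{11}$$
Together with Remark 3.1, this proves all the lower bounds.

*Upper bound.* Any $\mu$ can be approximated by finitely supported measures on the same set, with convergence of $\Gamma(0),\dots,\Gamma(T)$. The limiting covariance matrices are nonsingular, so the Gaussian densities, oracle predictors and matrices $V_T$ converge. By Fatou's lemma, it suffices to bound the risk for finitely supported $\mu$.

The predictor is equivariant, and the risk invariant, under invertible linear maps of $\mathbb R^m$. We may therefore assume $V=I$. Then $V_T\ge I$, and $Y^\circ_{T+1}$ is the conditional mean of $Y_{T+1}-e_{T+1}$ given the data. By Lemma 2.3(a),
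$$R_T(\widehat Y_{T+1})\le\mathrm E\Big\|\frac1q\sum_i\big(\widehat D^{(i)}-\Theta x_{T+1}\big)-w_{T+1}\Big\|^2,\qquad\mathrm E\|w_{T+1}\|^2=o(L^2/T).\tag{12}$$

Let $\mathcal G_i$ be the event that the averages of $x_tx_t^\top$ and of $\bar x_t\bar x_t^\top$ over $\mathcal I_i$ are both within $L^{-1/16}$ of $I$ in operator norm. On $\mathcal G_i$, let $\widehat\Theta_i$ be the mean of the least squares coefficients of $D_t$ on $x_t$ and on $\bar x_t$. Put $\Delta_i=\widehat\Theta_i-\Theta$ on $\mathcal G_i$, and $\Delta_i=0$ elsewhere.

On $\mathcal G_i\cap\{\|x_{T+1}\|^2\le n/2\}$, neither forecast is replaced, so
$$\widehat D^{(i)}-\Theta x_{T+1}=\Delta_ix_{T+1}.$$
The complement has negligible probability, by Lemma 2.3(b), time reversal and Gaussian tails. The replacement rule and the Cauchy–Schwarz inequality give $\|\widehat D^{(i)}\|^2\le\sum_{\mathcal I_i}\|D_t\|^2$. Also $\|\Theta\|\lesssim1$ and $\|\Delta_i\|^2\lesssim1+\sum_{\mathcal I_i}\|D_t\|^2$. All the variables involved thus have fourth moments bounded by a power of $T$, and events of negligible probability contribute negligibly.

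By convexity and stationarity,
$$\mathrm E\Big\|\frac1q\sum_i\Delta_ix_{T+1}\Big\|^2\le\frac1q\sum_i\mathrm E\|\Delta_1x_{T+2-i}\|^2=\mathrm E\operatorname{tr}(\Delta_1G'\Delta_1^\top),$$
where $G'$ is an average of $q$ consecutive matrices $x_tx_t^\top$. By Lemma 2.3(b), this is at most $(1+L^{-1/16})\,\mathrm E\|\Delta_1\|^2$, up to a negligible term. No independence between $\Delta_1$ and $G'$ is needed.

Time reversal gives $D_t=\Theta\bar x_t+\bar e_t+\bar w_t$, with the same $\Theta$. Insert the two decompositions in the normal equations. Since a least squares fit is an orthogonal projection, on $\mathcal G_1$ we have
$$\Big\|\Delta_1-\frac{Z+\bar Z}2\Big\|^2\lesssim L^{-1/8}\big(\|Z\|^2+\|\bar Z\|^2\big)+\frac1n\sum_{\mathcal I_1}\big(\|w_t\|^2+\|\bar w_t\|^2\big).$$
The right side has mean $o(L^2/T)$. By Lemma 2.3(c),
$$\mathrm E\Big\|\frac{Z+\bar Z}2\Big\|^2\le\frac{(m+1)d+o(L^2)}{2n}.$$
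Finally, $n\sim T$ and $d=m|\mathcal W|$. Equations (3) and (12) give $R_T(\widehat Y_{T+1})\le(c(\mathcal J)+o(1))L^2/T$, uniformly. ∎

**Theorem 4.2.** *Let $\mathcal J=\mathbb R$ or $[0,\infty)$, and write $\mathcal P=\mathcal P_T(\mathcal J)$.*

*(i) Use the prior $\Pi_j$, where $j=j_T\to\infty$ and $j_T\le L/2$. The integrated risks of $\widehat Y_{T+1}$ and $\widetilde Y_{T+1}$ are both asymptotic to $c(\mathcal J)L^2/T$. Under the joint law,*
$$\mathrm E\|\widehat Y_{T+1}-\widetilde Y_{T+1}\|^2=o(L^2/T).$$

*(ii) With the infimum taken over all sequences of predictors,*
$$\inf\ \sup_{\mathcal P}\ \sum_{t=2}^TR_t(\check Y_{t+1})\sim\frac{c(\mathcal J)}3\log^3T.$$

**Proof.** (i) Under the joint law, $\widetilde Y_{T+1}$ is the conditional mean of $Y^\circ_{T+1}$ given the data. Hence
$$\mathrm E\|\widehat Y_{T+1}-Y^\circ_{T+1}\|^2=\mathrm E\|\widehat Y_{T+1}-\widetilde Y_{T+1}\|^2+\mathrm E\|\widetilde Y_{T+1}-Y^\circ_{T+1}\|^2.$$
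By (10), $V_T\to I$ uniformly on the support of the prior. Theorem 4.1 bounds the left side above by $(c(\mathcal J)+o(1))L^2/T$. Equation (11) bounds the last term below by $(c(\mathcal J)-o(1))L^2/T$.

(ii) For $2\le t<T_0$, the risk of the predictor $Y_{t-1}$ is bounded uniformly over $\mathcal P$. This follows from the first assertion of Lemma 2.3 and the reductions above. Since $\sum_{t\le T}t^{-1}\log^2t\sim L^3/3$, Theorem 4.1 gives the upper bound. For the lower bound, sum (11) over $t$ with $j$ fixed, and then let $j\to\infty$. ∎

## 5 Examples

### 5.1 Example 1

Let $m=1$ and $\Gamma(0)=1$, and suppose that $v_1$ is not an eigenvector of $\rho$. Then $\mu$ is a probability measure with positive variance. The partial autocorrelation at lag two is
$$\alpha_2=\frac{\Gamma(2)-\Gamma(1)^2}{1-\Gamma(1)^2}>0.$$
The predictor $\Gamma(1)Y_T$, which AR(1) plug-in methods estimate, has risk $V_1/V_T-1\ge\alpha_2^2$ for every $T\ge2$. The predictor (4) with $\mathcal J=\mathbb R$ has risk at most $(1+o(1))L^2/(\pi^2T)$.

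### 5.2 Example 2

Let $\rho_k\ge0$, $1-\rho_k\asymp k^{-1-\gamma}$ and $C_k\langle\phi_k,v_1\rangle_H^2\asymp k^{-1-\beta}$, with $\beta,\gamma>0$. Then $\Gamma(h)$ is of order $h^{-\beta/(1+\gamma)}$, so the projection has long memory when $\beta\le1+\gamma$.

The FARIMA$(0,\delta,0)$ process with $0<\delta<1/2$ also satisfies (1), with $\mu(dr)\propto r^{\delta-1}(1-r)^{-2\delta}dr$ on $(0,1)$. The same predictor has risk at most $(1+o(1))L^2/(2\pi^2T)$ for all these processes, for their independent sums, and at every noise level.

### 5.3 Example 3

Suppose that correlation times do not exceed $T^\alpha$, with $0<\alpha\le1$. This means $|\rho_k|\le\bar r=(T^\alpha-1)/(T^\alpha+1)$. Theorem 4.1 gives the following constants.

| Range of the eigenvalues | $\mathcal J$ | $c(\mathcal J)$ |
|---|---|---|
| $[0,\bar r]$ | $[0,\alpha]$ | $\alpha(2-\alpha)\,m(m+1)/(4\pi^2)$ |
| $[0,1)$ | $[0,\infty)$ | $m(m+1)/(4\pi^2)$ |
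| $[-\bar r,\bar r]$ | $[-\alpha,\alpha]$ | $\alpha(2-\alpha)\,m(m+1)/(2\pi^2)$ |
| $(-1,1)$ | $\mathbb R$ | $m(m+1)/(2\pi^2)$ |

Correlation times up to $\sqrt T$ account for three quarters of the risk. Those longer than the sample add nothing to first order.

## 6 Final comments

The upper bound is uniform, so it can be summed over coordinates. Suppose that whole curves are observed, and apply (4) with $m=1$ and $\mathcal J=\mathbb R$ to each coordinate in any orthonormal basis of $H$. The mean-square error in $H$ is then at most $1+(1+o(1))L^2/(\pi^2T)$ times that of the best componentwise predictor in that basis.

The backward regression matters when $m>1$. Without it, the same proof gives $m^2$ in place of $m(m+1)/2$.

The results are first-order asymptotics for Gaussian processes with $m$ fixed. The remainder bounds decay only as powers of $\log T$, and the tuning in (4) was chosen for the proof, not for moderate samples. Growing $m$ and non-Gaussian innovations are not covered.

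## 7 Supplementary Material 1: rational functions with real poles

**Proof of Lemma 2.1.** The Takenaka–Malmquist functions
$$\frac{\sqrt{1-r_i^2}}{1-r_iz}\prod_{j<i}\frac{z-r_j}{1-r_jz},\qquad i=1,\dots,N,\tag{13}$$
form an orthonormal basis of $\mathcal K$. Their squared moduli on the circle are the $P_{r_i}$, which gives (i).

For (ii), the functions $k_1=(1-B(r)B(z))/(1-rz)$ and $k_2=(B(z)-B(r))/(z-r)$ belong to $\mathcal K$. Take $s_r=(k_1-rB(r)k_2)/(1-r^2B(r)^2)$. Direct substitution gives
$$\chi_r(z)=\frac{(1-r^2)B(r)}{1-r^2B(r)^2}\cdot\frac{zB(z)-rB(r)}{z-r}.$$
By the Poisson formula, the last factor has squared norm $(1-r^2B(r)^2)/(1-r^2)$.

For (iii), the function $B_i(z)/(1-r_iz)$ has norm $(1-r_i^2)^{-1/2}$. Its inner product with $s$ is $c_iB_i(r_i)/(1-r_i^2)$. Apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.2.** We use
$$-\log\tanh\frac{|t|}2=\int_{|t|}^\infty\frac{ds}{\sinh s},\qquad\int_0^\infty\frac{2s\,ds}{\sinh s}=\frac{\pi^2}2.$$
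Each product equals $\exp\{-2\int_0^\infty N(s)\,ds/\sinh s\}$, where $N(s)$ counts its points within distance $s$ of $u$. The triangular density is Lipschitz, so its mass on $[u-s,u+s]$ is
$$N^*(s)=2s(\ell-|u|)/\pi^2+O(s^2).$$
In (i), $u$ is a grid point and is omitted, so $N(s)\le N^*(s)$. The integral is at most $(\ell-|u|)/2+O(1)$.

In (ii), $N(s)\ge N^*(s)-1$ for $s\le h$. Integrating over $[1/\ell,h]$ only gives at least
$$\tfrac12(\ell-|u|)-\log\ell-O\big(1+(\ell-|u|)he^{-h}\big).\qquad∎$$

## 8 Supplementary Material 2: uniform bias and variance estimates

This section proves Lemma 2.3. Let $f=\int P_r\,\mu(dr)$ be the spectral density of $Y$, and $g=4\sin^2\lambda\,f$ that of $D$. Both are real, symmetric and even. A filter $F$ applied to $D$ has mean square $\|F\|_g^2=\int\operatorname{tr}(FgF^*)$.

Two standard facts are used (see [Hannan, 1970; Ledoux, 2001]).

- A rational spectral density of a real process that is positive definite on the circle equals $\Psi\Psi^*$, where $\Psi$ and $\Psi^{-1}$ are analytic on the closed disc and have real coefficients. One may take $\Psi(0)=W^{1/2}$, with $W$ the innovation covariance. Moreover, $\log\det W=\int\log\det(\Psi\Psi^*)$.
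- A $\sigma$-Lipschitz function of a standard Gaussian vector differs from its median by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2)}$.

### 8.1 The inverse spectral density

Put $y=\cos\lambda$. Then $|1-rz|^2=(1+r^2)(1-y\tanh u)$ for $r=r(u)$. Up to a congruence, $f$ is therefore the upper left $m\times m$ block of $(I-yR)^{-1}$, where $R$ is a finite symmetric matrix with eigenvalues in $\tanh(L\mathcal J)$. The Schur complement formula gives
$$f^{-1}=I-yR_{11}-y^2R_{12}(I-yR_{22})^{-1}R_{21}.$$
By partial fractions,
$$\frac{f^{-1}}{1-y^2}=R_{12}(I-R_{22}^2)^{-1}(I-yR_{22})^{-1}R_{21}+\frac{f^{-1}|_{y=1}}{2(1-y)}+\frac{f^{-1}|_{y=-1}}{2(1+y)}.$$
The eigenvalues of $R_{22}$ also lie in $\tanh(L\mathcal J)$. Hence $g^{-1}$ is a finite sum of terms $\tau/|1-rz|^2$, with $\tau\ge0$ and $r\in r(L\mathcal J)\cup\{\pm1\}$.

Let $r_*=r(u_*)$. Replace each term having $|r|>r_*$ by $(r_*/|r|)\,\tau/|1-\operatorname{sgn}(r)r_*z|^2$. This defines $\tilde g$, with
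$$\tilde g^{-1}=\sum_k\frac{\tau_k}{|1-r_kz|^2},\qquad r_k=r(u_k),\quad u_k\in\{\pm u_*\}\cup\big(L\mathcal J\cap[-u_*,u_*]\big).\tag{14}$$
For $r>0$, we have $|1-rz|^2/r=(1-r)^2/r+|1-z|^2$, and there is a symmetric identity for $r<0$. It follows that
$$g\le\tilde g\le\big(1+O((p\sin\lambda)^{-2})\big)g.\tag{15}$$
In particular, $0\le\tilde g-g\le\vartheta\tilde g$, for a scalar function with $0\le\vartheta\le1$ and $\int\vartheta\lesssim1/p$.

The ratio $(1-c\cos\lambda)/(1-c\cos\omega)$ is monotone in $c\in[-1,1]$. It is thus at most the sum of its values at $\pm1$. Applying this to each term of $g^{-1}$ yields
$$\sin^2\omega\;g(\lambda)\le2(1-\cos\lambda\cos\omega)\,g(\omega),\tag{16}$$
and the same holds for $\tilde g$.

Taking one angle equal to $\pi/2$ gives $g\le2g(\pi/2)$ and $f\ge g(\pi/2)/8$. Hence $g(\pi/2)/8\le V\le2g(\pi/2)$. Since $V=I$, we obtain $\mathrm E\|D_t\|^2\lesssim1$. From (14)–(16), we also obtain
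$$p^{-2}I\lesssim\tilde g\lesssim I.\tag{17}$$

Factorize $\tilde g=\Psi\Psi^*$ with $\Psi(0)=W^{1/2}$, and put $A=\Psi^{-1}$. Since $\int\log\det g=\int\log\det f=0$, (15) gives $\log\det W\lesssim1/p$.

Let $e'$ be the result of applying $W^{1/2}A$ to $D$. Then $e'_t-e_t$ belongs to the past of $Y$, and $g\le\tilde g$. Thus $I+\operatorname{Cov}(e'_t-e_t)=\operatorname{Cov}(e'_t)\le W$. Therefore
$$W=I+O(1/p),\qquad\mathrm E\|e'_t-e_t\|^2\lesssim1/p.\tag{18}$$

### 8.2 The whitening filter

On the circle, $A=\Psi(1/z)^\top\tilde g^{-1}$. Comparing Fourier coefficients of non-negative order and using (14),
$$A(z)=\sum_k\frac{\nu_k}{1-r_kz},\qquad\nu_k=\frac{\Psi(r_k)^\top\tau_k}{1-r_k^2}.\tag{19}$$
Put $a_k=\|\Psi(r_k)^\top\tau_k^{1/2}\|^2/(1-r_k^2)^2$. By (14), the block column with entries $\tau_k^{1/2}\tilde g^{1/2}/(1-r_kz)$ is an isometry. Thus, for any scalars $\beta_k$ and at every frequency,
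$$\Big\|\sum_k\frac{\beta_k\nu_k}{1-r_kz}\,\tilde g^{1/2}\Big\|^2\le\sum_ka_k|\beta_k|^2.\tag{20}$$

The uniformity over the class comes from the bound
$$\sum_{k:\,|u_k-u|\le1}a_k\lesssim1\qquad\text{for every }u.\tag{21}$$
To prove it, let $\cos\lambda_k=\tanh u_k$. By (16), for every $\omega$,
$$\tilde g(\omega)/|1-r_ke^{i\omega}|^2\le2\cosh^2(u_k)\,\tilde g(\lambda_k).$$
Apply the maximum principle to $v^\top\Psi(z)/(1-r_kz)$ at $z=r_k$, for each vector $v$. This gives
$$a_k\le2\cosh^2(u_k)\operatorname{tr}\{\tau_k\tilde g(\lambda_k)\}.$$
Now let $\cos\lambda=\tanh u$. If $|u_k-u|\le1$, then
$$|1-r_ke^{i\lambda}|^2\asymp1-\tanh u\tanh u_k\asymp\cosh^{-2}u_k\asymp\sin^2\lambda.$$
So (16) gives $\tilde g(\lambda_k)\lesssim\tilde g(\lambda)$, and $a_k\lesssim\operatorname{tr}\{\tau_k\tilde g(\lambda)\}/|1-r_ke^{i\lambda}|^2$. By (14), these last quantities sum to $m$ over all $k$. This proves (21).

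### 8.3 A pointwise bound for the regressors

From now on, $\mathcal K$ and $B$ correspond to the points $r(u)$, $u\in\mathcal W$. A unit interval at distance $t$ from $\{\pm u_*\}$ contains $O(t+\log L)$ points of $\mathcal W$. Put $\kappa=\sum_{\mathcal W}e^{|u|}$ and $b=\sum_{\mathcal W}P_{r(u)}$. Since $P_{r(u)}\le e^{|u|}$ and $\int P_r=1$,
$$p\le\kappa\lesssim p\log L,\qquad b\le\kappa,\qquad\|b\|_2\le\sum_{\mathcal W}e^{|u|/2}\lesssim\sqrt p\,\log L.$$

We claim that every complex row vector $s\in\mathcal K^m$ satisfies
$$(s\tilde gs^*)(\lambda)\le\Omega(\lambda)\|s\|_g^2,\qquad\Omega=O(\log^2L)\,\big(b+\min\{\kappa,|\sin\lambda|^{-1}\}\big).\tag{22}$$
For this function,
$$\sup\Omega+\int\Omega^2\lesssim p\log^6L.\tag{23}$$

Suppose first that $\operatorname{dist}(\lambda,\pi\mathbb Z)\ge1/\kappa$. Choose $r\in(-1,1)$ with $2r/(1+r^2)=\cos\lambda$, and put $h_\lambda(z)=(1-z^2)/(1-rz)$. Then $|h_\lambda(e^{i\lambda})|^2\ge2$ and $P_r(\lambda)=|\sin\lambda|^{-1}$. By (16),
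$$|h_\lambda(e^{i\omega})|^2g(\lambda)\le8g(\omega)\quad\text{for all }\omega.\tag{24}$$
Apply Lemma 2.1(i), with the additional points $r$ and $0$, to the coordinates of $h_\lambda\,s\,g(\lambda)^{1/2}$. We get
$$(sgs^*)(\lambda)\le4\big(b(\lambda)+1+|\sin\lambda|^{-1}\big)\|s\|_g^2.$$
At these frequencies, (15) gives $\tilde g\lesssim(\log^2L)\,g$, so (22) holds.

Next let $|\lambda|\le\lambda_0=1/\kappa$. By (15)–(16), $\tilde g(\lambda)\lesssim(\log^2L)\,g(\lambda_0)$. The function $s_1=(1+z)\,s\,g(\lambda_0)^{1/2}$ satisfies $\|s_1\|^2\le(\kappa+1)\|s_1\|_2^2$ on the circle. So the arc $|\omega|\le\lambda_0$ carries at most half of $\|s_1\|_2^2$. Outside this arc, $|1+z|^2\le2|h_{\lambda_0}(z)|^2$. By (24), $\|s_1\|_2^2\le32\|s\|_g^2$, and (22) follows. The neighbourhood of $\pi$ is symmetric.

It remains to truncate the filters. On $|z|=1+1/(2p)$, for $r=r(u)$ with $u\in\mathcal W$,
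$$|1-rz|\ge\frac{1-|r|}2,\qquad\Big|\frac{z-r}{1-rz}\Big|^2=1+\frac{(1-r^2)(|z|^2-1)}{|1-rz|^2}\le1+O(e^{|u|}/p).$$
On this circle, the functions (13) are therefore bounded by $\sqrt p\,e^{O(\kappa/p)}\le T$. Also, $\|s\|_2\le T^2\|s\|_g$ for large $T$, by (17) and (22).

Since $q/p\sim L^{5/4}$, Cauchy's estimates show that $s$ differs from its Taylor polynomial of degree $q-1$ by a negligible multiple of $\|s\|_g$, uniformly on the unit circle. Thus $\Lambda$ is invertible, and (22) holds for the truncated functions with a larger constant.

Let $S(z)$ be the $d\times m$ transfer function of $x$. Its rows are $z$ times truncated elements of $\mathcal K^m$. Since $S\tilde gS^*$ has rank at most $m$,
$$S(0)=0,\qquad\int SgS^*=I,\qquad S\tilde gS^*\le\Omega I,\qquad\operatorname{tr}(S\tilde gS^*)\le m\Omega.\tag{25}$$

### 8.4 Proof of Lemma 2.3(a) and (b)

(a) By (19) and Lemma 2.1(ii),
$$A=A(0)+z\sum_kr_k\nu_ks_{r_k}+z\sum_k\frac{r_k\chi_{r_k}\nu_k}{1-r_kz}.$$
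By (20), the last term has squared $g$-norm at most $\sum_ka_k\|\chi_{r_k}\|_2^2$. For large $T$, every $u_k$ is within distance one of $\mathcal W$. Hence $|B(r_k)|\le\tanh(1/2)$, and $\|\chi_{r_k}\|_2^2\lesssim e^{-|u_k|}B(r_k)^2$.

Put $t=u_*-|u_k|$. If $t\ge\frac14\log L$, apply Lemma 2.2(ii) with $\ell=L+2\log L$ and $h=\min\{t,2\log L\}$. All the points in that product belong to $\mathcal W$, and $(\ell-|u_k|)he^{-h}\lesssim1$. Thus $\|\chi_{r_k}\|_2^2\lesssim1/T$. For smaller $t$, use $\|\chi_{r_k}\|_2^2\lesssim e^t/p$. Summing over unit intervals with (21),
$$\sum_ka_k\|\chi_{r_k}\|_2^2\lesssim\frac LT+\frac{L^{1/4}}p\lesssim\frac{L^{7/4}}T.$$
The middle term of the decomposition therefore has bounded $g$-norm, and can be truncated at a negligible cost. Since $W^{1/2}A(0)=I$, (18) gives (a).

(b) Let $G$ be an average of $n'\ge q$ terms. The spectral density of $x$ is $SgS^*$. By Wick's formula, Parseval's identity, (23) and (25),
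$$\mathrm E\|G-I\|^2\le\frac2{n'}\int\{\operatorname{tr}(SgS^*)\}^2\lesssim L^{-5/4}\log^6L.$$
Consider the $n'\times d$ matrix with rows $x_t^\top/\sqrt{n'}$. By the last bound, its extreme singular values have medians $1+o(L^{-1/16})$.

For unit vectors $a$ and $v$, the variance of $\sum_ta_tv^\top x_t$ is at most $\sup\Omega$. These singular values are therefore $(\sup\Omega/n')^{1/2}$-Lipschitz functions of a standard Gaussian vector. The probability in (b) is at most $4\exp(-cL^{9/8}/\log^6L)$, which is negligible. ∎

### 8.5 Proof of Lemma 2.3(c)

The terms $e_tx_t^\top$ are martingale differences, so $n\,\mathrm E\|Z\|^2=md$. The same holds for $\bar Z$ by time reversal. Since $e_t$ and $x_t$ are uncorrelated, Wick's formula gives
$$n\,\mathrm E\operatorname{tr}(Z\bar Z^\top)=\sum_h\Big(1-\frac{|h|}n\Big)_+\Big[\mathrm E(e_h^\top\bar e_0)\,\mathrm E(x_h^\top\bar x_0)+\sum_{a,i}\mathrm E(e_{h,a}\bar x_{0,i})\,\mathrm E(\bar e_{0,a}x_{h,i})\Big].$$
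The coordinates of $e$, over all times, form an orthonormal family, and so do those of $\bar e$. By the Cauchy–Schwarz and Bessel inequalities, the second part is at most $d$.

Let $F$ be the transfer function of $e$, so that $Fg^{1/2}$ is unitary almost everywhere. Let $\sigma_n$ denote Fejér summation. The first part equals
$$\int\overline{\sigma_n\operatorname{tr}(FgF^\top)}\;\operatorname{tr}(SgS^\top).\tag{26}$$
We show that it is $o(L^2)$.

The matrix $U=A\tilde g^{1/2}$ is unitary, and hence so is $M=A\tilde gA^\top=UU^\top$. By (18), $\|F-A\|_g^2\lesssim1/p$. Also, $\|Ag^{1/2}\|_{\rm op}\le1$ and $\|A(\tilde g-g)A^\top\|_{\rm op}\le\vartheta$. Thus
$$\|\operatorname{tr}(FgF^\top)-\operatorname{tr}M\|_2\lesssim p^{-1/2}.$$
By (23) and (25), replacing $\operatorname{tr}(FgF^\top)$ by $\operatorname{tr}M$ changes (26) by $O(\log^3L)$. Replacing the remaining $g$ by $\tilde g$ then changes it by $O(\int\vartheta\Omega)=O(\log^6L)$. We are left with
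$$\int\operatorname{tr}(\psi Q\psi^\top)=\sum_{j,l\ge1}\operatorname{tr}\big(\psi_j\,Q_{-j-l}\,\psi_l^\top\big),\qquad\psi=S\Psi,\quad Q=\overline{\sigma_n\operatorname{tr}M}\;M,\tag{27}$$
where subscripts denote Fourier coefficients. Here we used that $\psi$ is analytic and vanishes at zero.

By (25),
$$\sum_j\psi_j\psi_j^\top=\int S\tilde gS^*\le\Big(1+\int\vartheta\Omega\Big)I.$$
The Cauchy–Schwarz inequality for Hilbert–Schmidt operators therefore bounds the modulus of (27) by $O(\sqrt d\,\log^6L)\,[Q]$, where
$$[Q]^2=\sum_h|h|\,\|Q_h\|^2=\iint\frac{\|Q(\lambda)-Q(\omega)\|^2}{|e^{i\lambda}-e^{i\omega}|^2}.$$
Fejér summation increases neither this seminorm nor the supremum norm. Hence $[Q]\lesssim[M]$.

Put $\varrho(\lambda)=|\sin\lambda|+1/p$, so that $|1-r_kz|\gtrsim\varrho$ for all $k$. Differentiate (14) and (19) in $\lambda$, and use (20)–(21). This gives
$$\|\tilde g^{-1/2}\tilde g'\tilde g^{-1/2}\|\lesssim1/\varrho,\qquad\|A'\tilde g^{1/2}\|^2\le\sum_k\frac{a_k}{|1-r_kz|^2}\lesssim L/\varrho^2.$$
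Thus $\|M'\|\lesssim\sqrt L/\varrho$. In the double integral, use this bound for $|\lambda-\omega|\le\varrho(\lambda)/\sqrt L$, and the boundedness of $M$ elsewhere. We obtain
$$[M]^2\lesssim\int\frac{\sqrt L}{\varrho}\lesssim L^{3/2}.$$
Since $d\lesssim L^2$, the quantity (26) is $O(L^{7/4}\log^6L)=o(L^2)$. ∎
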